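# A Short Proof of the Interval Extension Theorem for Partially Defined Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Boolean function is an interval function if, for some order of its variables, its truepoints read as binary numbers form an interval. Čepek, Kronus and Kučera gave a polynomial-time algorithm that finds an interval extension of a partially defined Boolean function or reports that there is none. We prove this result by a single exchange argument. For $n$ variables and $m$ given vectors, our algorithm takes $O(n^2m)$ time. The original paper states the sharper bound $O(n(n+m))$, which its proof does not establish. We obtain that bound only on a machine with constant-time operations on $n$-bit words. On an ordinary RAM, we show that it would imply triangle detection in time quadratic in the number of vertices.

**Key–Words:** partially defined Boolean function, interval function, greedy algorithm, triangle detection

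## 1 Introduction

Interval functions go back to Schieber, Geist and Zaks [9], who computed their shortest disjunctive normal forms (DNFs). The extension problem for a class of functions asks for a member of the class that is true on a given set $T$ and false on a given set $F$. Boros, Ibaraki and Makino [1] determined its complexity for many classes.

The main result of Čepek, Kronus and Kučera [2] is that this problem is polynomial for interval functions. Their proof uses closure under partial assignment, three lemmas and a separate algorithm for positive functions, and two decomposition lemmas. It also appeals to two DNF recognition algorithms from an earlier paper. The subject is continued in [3] and [6]. We have seen only the abstracts of these two works, so our comparisons refer to [2].

We replace this development with one greedy rule and one lemma. The rule is to append any variable that leaves no falsepoint strictly between two truepoints. From [2] we keep three ideas: begin with the variables that are constant on $T$, try every choice of the next variable, and use counters in the implementation. Building a lexicographic order greedily is also a known idea. It appears in the Recursive Constraint Demotion of Tesar and Smolensky [11] and in the work of Schmitt and Martignon [10]. Our contribution is an invariant that handles both ends of the interval at once.

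The running time needs a comment. With $m=|T|+|F|$, Theorem 13 of [2] states the bound $O(n(n+m))$. Its proof has two gaps, both at step 25 of Algorithm 10.

- That step needs a positive and a negative extension with a *common* order of variables. The theorem cited for it finds an order for only one function.
- The step is charged $O(n(n+m))$ time, but it lies in a loop that may run $n$ times.

With the first gap filled, the analysis in [2] therefore gives $O(n^2(n+m))$. We prove $O(n^2m)$ for all inputs. We do not prove $O(n(n+m))$ on an ordinary RAM, and we show that doing so would settle a long-standing open problem on triangle detection.

### 1.1 Outline

Section 2 fixes the notation. Section 3 contains the algorithm and the whole proof of the main theorem. Section 4, which that proof does not use, examines the bound $O(n(n+m))$. Section 5 lists open questions.

## 2 Notation and definitions

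A *sequence* $\sigma$ is a list of distinct indices from $\{1,\dots,n\}$. It is an *order* if it contains all of them. We write $\sigma k$ for $\sigma$ followed by a new index $k$. For $x\in\{0,1\}^n$, let $x^\sigma$ be the number whose binary digits are the bits of $x$ listed by $\sigma$, most significant first. Thus the comparison of $x^\sigma$ with $y^\sigma$ is decided by the first index of $\sigma$ at which $x$ and $y$ differ. Unless stated otherwise, time is measured on an ordinary RAM, whose words have logarithmic length.

**Definition 1.** *A* partially defined Boolean function (pdBf) *is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$, whose members are called* truepoints *and* falsepoints. *An* interval extension *of it is given by an order $\pi$ and $n$-bit numbers $a,b$ such that $[a,b]$ contains $x^\pi$ for every $x\in T$ and for no $x\in F$.*

If $|T|\le1$, an empty or one-point interval is an extension. From now on we assume $|T|\ge2$.

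**Definition 2.** *A sequence $\sigma$ is* safe *if there are no $u,w\in T$ and $v\in F$ with $u^\sigma<v^\sigma<w^\sigma$.*

The order of an interval extension is clearly safe. Conversely, an order gives distinct values to distinct vectors. So if it is safe, the interval from the least to the greatest truepoint contains no falsepoint. Our task is therefore to find a safe order.

## 3 Interval Extensions of pdBfs

Let $\gamma$ list the indices at which all truepoints agree. Since $|T|\ge2$, some index is not in $\gamma$.

**Algorithm 3.** SAFE-ORDER

**Input:** *A pdBf $(T,F)$ with $|T|\ge2$.*

**Output:** *An interval extension, or* **NO** *if none exists.*

1: **for** each index $j\notin\gamma$ **do**
2: &emsp; $\sigma:=\gamma j$
3: &emsp; **while** $\sigma k$ is safe for some $k\notin\sigma$ **do** $\sigma:=\sigma k$
4: &emsp; **if** $\sigma$ is an order **then return** $\sigma$, $\min_{u\in T}u^\sigma$, $\max_{u\in T}u^\sigma$
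5: **return NO**

The choice of $k$ in step 3 is arbitrary. The next lemma shows that, for the right $j$, no choice leads to a dead end.

**Lemma 4.** *Let $\pi$ be a safe order and let $j$ be its first index outside $\gamma$. Let $\sigma$ be a safe sequence that begins with $\gamma j$ and is not an order. If $k$ is the first index of $\pi$ outside $\sigma$, then $\sigma k$ is safe.*

**Proof:** Suppose that $u^{\sigma k}<v^{\sigma k}<w^{\sigma k}$ with $u,w\in T$ and $v\in F$. Since $u$ and $w$ agree on the prefix $\gamma$, the vector $v$ agrees with them there. Complementing all bits reverses all comparisons, so by symmetry we may assume $v_j=0$.

Choose $t\in T$ with $t_j=1$. In both $\sigma$ and $\pi$, the first index at which $v$ and $t$ differ is $j$. Hence $v^\sigma<t^\sigma$ and $v^\pi<t^\pi$.

If $u$ and $v$ differ on $\sigma$, then $u^\sigma<v^\sigma<t^\sigma$, although $\sigma$ is safe. Otherwise $u_k<v_k$. All indices preceding $k$ in $\pi$ belong to $\sigma$, so $u^\pi<v^\pi<t^\pi$, although $\pi$ is safe. □

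**Theorem 5.** *Algorithm 3 finds an interval extension of $(T,F)$ if one exists, and answers* **NO** *otherwise. It can be implemented in $O(n^2m)$ time.*

**Proof:** The sequence $\gamma j$ is safe, because under it the truepoints take just two consecutive values. So $\sigma$ is always safe, and any output of step 4 is an extension. If a safe order exists, then for the index $j$ of Lemma 4 the while loop cannot stop before $\sigma$ is an order. This proves correctness. Polynomial time is already evident, since there are $O(n^3)$ safety tests.

For the stated bound, we carry out each pass of the for loop in $O(nm)$ time. Let $L$ and $U$ consist of the vectors of $T\cup F$ whose value under $\sigma$ is $\min_{u\in T}u^\sigma$ and $\max_{u\in T}u^\sigma$, respectively. These two values differ because $j\in\sigma$. As $\sigma$ is safe, every falsepoint outside $L\cup U$ is strictly below or strictly above all truepoints, and it stays so when $k$ is appended. Hence $\sigma k$ is unsafe exactly when

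$$
\begin{aligned}
&u_k<v_k\ \text{ for some } u\in L\cap T,\ v\in L\cap F,\quad\text{or}\\
&v_k<w_k\ \text{ for some } v\in U\cap F,\ w\in U\cap T.
\end{aligned}\tag{1}
$$

For each of these four sets and each index, keep the numbers of zeros and ones. These counters take $O(nm)$ time to set up, and they decide (1) in constant time.

Appending an index can only remove vectors from $L$ and $U$. We find those vectors in $O(m)$ time by reading the new bit, and update the counters in $O(n)$ time for each. This costs $O(nm)$ over the pass.

A rejected index stays rejected until $L$ or $U$ changes. So we look for $k$ by sweeping through the indices, restarting only after such a change. There are at most $m+1$ sweeps, each with at most $n$ tests. □

## 4 The Bound $O(n(n+m))$

The bound stated in [2] does hold for Algorithm 3 if a whole input vector fits in a machine word.

**Theorem 6.** *Suppose that bitwise operations on $n$-bit words, and locating a one in such a word, take constant time. Then Algorithm 3 can be implemented in $O(n(n+m))$ time.*

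**Proof:** Represent subsets of $T\cup F$ by bit masks of $\lceil m/n\rceil$ words. In $O(nm)$ time, store each vector as a word and build masks for $T$, for the vectors agreeing with $T$ on $\gamma$, and for each set $\{x:x_k=1\}$. We show that a pass then takes $O(n+m)$ time.

Initializing or updating $L$ and $U$ costs $O(1+m/n)$, plus $O(1)$ for each vector listed or removed. The indices satisfying (1) are obtained in constant time from four words. Each is the bitwise OR of the vectors in one of the four sets, or of their complements. It thus suffices to maintain the OR of at most $m$ words under deletions in $O(m)$ total time.

Store the $n$ counts of ones with one word for each binary digit. Adding, subtracting or capping all $n$ counts costs $O(h)$ when they have $O(h)$ digits. We use a halving scheme in the spirit of the oblivious simulations of Pippenger and Fischer [8].

A call of level $h$ receives the current counts capped at $2^h+1$. It serves the next $2^h$ deletions as they arrive and returns the coordinatewise sum of the deleted words. The cap is harmless, since a count of at least $2^h+1$ cannot reach zero during the call. A call of level $0$ subtracts the deleted word and reports which counts are nonzero. A call of level $h>0$ makes a call of level $h-1$, subtracts the returned sum from its own counts, makes a second such call, and returns the total of the two sums.

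The time satisfies $t(h)=2t(h-1)+O(h)$, so it is $O(m)$ for $h=\lceil\log_2m\rceil$. Computing the initial counts by pairwise addition obeys the same recurrence. □

On an ordinary RAM, the same bound meets an obstacle that applies to every algorithm.

**Theorem 7.** *From a simple graph $G$ on $N\ge3$ vertices one can construct, in $O(N^2)$ time, a pdBf with $n=3N+3$ and $m=2N+5$ that has an interval extension if and only if $G$ has a triangle. Hence an $O(n(n+m))$ algorithm for interval extensions would detect triangles in $O(N^2)$ time.*

**Proof:** Let $A_r$ be row $r$ of the adjacency matrix, $\overline{A_r}$ its complement, and $e_r$ the $r$-th unit vector. The indices form three blocks $X,Y,Z$ of length $N$ and three single positions $C,P,Q$. The vectors are as follows, where $r=1,\dots,N$ and bold entries are constant blocks.

| set | vector | $X$ | $C$ | $Y$ | $Z$ | $P$ | $Q$ |
|---|---|---|---|---|---|---|---|
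| $T$ | $\alpha$ | **0** | 1 | **1** | **0** | 1 | 1 |
| $T$ | $\alpha'$ | **0** | 1 | **1** | **1** | 0 | 1 |
| $T$ | $\tau$ | **1** | 0 | **0** | **0** | 0 | 0 |
| $T$ | $\beta$ | **1** | 0 | **1** | **1** | 0 | 1 |
| $F$ | $s$ | **0** | 1 | **1** | **0** | 1 | 0 |
| $F$ | $g(r)$ | **0** | 1 | $\overline{A_r}$ | $e_r$ | 0 | 1 |
| $F$ | $f(r)$ | $e_r$ | 0 | $A_r$ | $A_r$ | 1 | 0 |

(*if* part) Let $i,k,l$ form a triangle, and take any order beginning with $X_i,C,Y_k,Z_l,P,Q$. On these six indices the truepoints range from $011011$ to $101101$. The falsepoints $s$, $g(l)$ and $f(i)$ read $011010$, $010101$ and $101110$. Every other $g(r)$ reads $010001$ or $011001$, and every other $f(r)$ begins with $00$. All falsepoints are outside the range, so the order is safe.

(*only if* part) Fix a safe order. Each falsepoint lies below all truepoints or above all of them. Since $s\le\alpha$ and $g(r)\le\alpha'$ hold bitwise, $s$ and all $g(r)$ lie below all truepoints, including $\tau$. At any index outside $X$, the vector $\tau$ has a zero while $s$ or some $g(r)$ has a one. So the order begins with some $X_i$. We now make three comparisons.

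1. The vector $f(i)$ lies above $\alpha$, and hence above $\beta$. It exceeds $\beta$ only at $P$, so the two agree on all indices preceding $P$. Thus $Q$ follows $P$, and $Y_r$ or $Z_r$ can precede $P$ only if $r$ is adjacent to $i$.
2. The vector $s$ lies below $\alpha'$ but exceeds it at $P$. Their other differences are in $Z$ and $Q$. So some $Z_l$ precedes $P$.
3. The vector $g(l)$ lies below $\alpha$ but exceeds it at $Z_l$. Their other differences are at $P$ and at the indices $Y_k$ with $k$ adjacent to $l$. So some such $Y_k$ precedes $Z_l$.

By the first comparison, both $k$ and $l$ are adjacent to $i$. Therefore $i,k,l$ form a triangle. □

To our knowledge, no $O(N^2)$ algorithm for triangle detection is known. The fastest known method for dense graphs is matrix multiplication [5], and even the recently announced bound [7] gives only $N^{9/4+o(1)}$ time.

## 5 Conclusions

The polynomial solvability of the interval extension problem follows from one exchange argument, Lemma 4, and simple counters give the bound $O(n^2m)$. We leave two questions open.

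1. Can fast matrix multiplication give $O(n^{3-\varepsilon})$ time for some $\varepsilon>0$ when $m=O(n)$? By Theorem 7, this case is at least as hard as triangle detection.
2. Does a similar exchange argument find extensions representable by a fixed number of intervals?
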